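# Calibrated Posteriors and the Bootstrap: A Converse to the Bernstein–von Mises Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $F$ is drawn from an arbitrary prior, that the data are i.i.d. from $F$, and that $\theta(F)$ is any measurable real parameter. Call the posterior *calibrated* if its quantiles, at every level, are asymptotically correct confidence limits, in prior probability. We determine when this happens, assuming only that posterior intervals have length of exact order $n^{-\gamma}$, up to a slowly varying factor, with $\gamma\le\frac12$. If $\gamma<\frac12$ it never happens. If $\gamma=\frac12$ it happens precisely when the Bernstein–von Mises conclusion holds: the posterior is asymptotically normal, and its median is asymptotically linear with the same variance. The half-sample bootstrap histogram of that median then reproduces the posterior.

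Convergence is in Kolmogorov distance, in probability under the joint law of $F$ and the data. The equivalence allows an exceptional set of sample sizes of logarithmic density zero. No exceptions are needed if the rescaled posterior has a limit in distribution. For Dirichlet process priors with nonatomic base measure, half-sampling may be replaced by Efron's resampling or by Hjort's Bayesian resampling.

## 1. Introduction and summary

Let $F$ be a random distribution on a Polish space, with prior $\Pi$, and given $F$ let $X_1,X_2,\ldots$ be i.i.d. from $F$. For a measurable real parameter $\theta=\theta(F)$ put
$$G_n(t)=\Pr\{\theta\le t\mid X_1,\ldots,X_n\},\qquad G_n^{-1}(u)=\inf\{t:G_n(t)\ge u\}.\tag{1.1}$$
A Bayesian reports the quantiles $G_n^{-1}(u)$ as limits for $\theta$. A frequentist asks whether they have coverage $u$ when $F$ is held fixed.

Hjort (1991) gave a favourable answer for Ferguson's (1973) Dirichlet priors and smooth functionals. He showed that the exact posterior, three kinds of bootstrap and the delta method all lead to the same limits in large samples. He found it surprising that this should hold for so many parameters, and credited it partly to the central limit theorem. This raises a converse question. Is the central limit theorem one of several routes to agreement, or the only one? And if the Bayesian and the frequentist agree, must the bootstrapper join them?

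We show that at the root-$n$ rate it is the only route, and that at slower polynomial rates there is none. Nothing is assumed about the likelihood, the form of the prior, or the smoothness of $\theta$. In the sense made precise in Theorem 1, correct coverage at prior-typical $F$ by itself produces a normal posterior, an influence function and a valid half-sample bootstrap.

The literature mostly runs in the other direction. Sufficient conditions for semiparametric Bernstein–von Mises theorems are given by Lo (1987), Bickel and Kleijn (2012), Castillo and Rousseau (2015), Ray and van der Vaart (2021) and Rosa (2026), among others. Castillo and Rousseau show that their no-bias condition is essentially necessary, within a framework that already assumes local asymptotic normality and a smooth functional. Ghosal, Ghosh and Samanta (1995) characterise the existence of posterior limits in finite-dimensional models with a limiting likelihood process.

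Failure of coverage at nonparametric rates was shown for Gaussian priors by Cox (1993), Freedman (1999) and Knapik, van der Vaart and van Zanten (2011). Frequentist necessary conditions, based on local uniformity, are in van der Vaart (1991), Pfanzagl (2000) and Hirano and Porter (2012). Mammen (1992) and Beran (1997) give converse results for the bootstrap. We know of no earlier theorem that derives posterior normality from coverage for a general prior.

The idea of the proof is that calibrated posteriors from disjoint subsamples can be pooled, and pooling gains precision at least at the root-$n$ rate. The full posterior must do as well as any pooled procedure. If it shrinks only at the root-$n$ rate, then a chain of inequalities becomes a chain of equalities, and these determine its shape.

Several tools are borrowed. Pooling by normal scores is a standard rule for confidence distributions (Singh, Xie and Strawderman, 2005). Our use of monotone rearrangement resembles that of Talagrand (1996). Averaging over scales to obtain a magnification-invariant limit is a device from fractal geometry (Hochman, 2010).

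Section 2 states the main theorem, and Sections 3–5 prove it. Section 6 treats Efron's and Hjort's resampling schemes under Dirichlet priors. Section 7 discusses faster rates and the role of the hypotheses.

## 2. The main result

We write $\Pr$ and $\mathrm E$ for the joint law of $F$ and the data, and $\Pr_F$ and $\mathrm E_F$ for conditioning on $F$. Convergence in probability refers to the joint law. We abbreviate $\int h\,dF$ to $Fh$, and take $G_n$ symmetric in the observations.

*2A. Calibration and rate.* The calibration error is
$$\varepsilon_n=\mathrm E\sup_{0<u<1}\bigl|\Pr\nolimits_F\{\theta<G_n^{-1}(u)\}-u\bigr|.\tag{2.1}$$
It tends to zero if, for each $u$, the coverage tends to $u$ at $\Pi$-almost every $F$. The event in (2.1) equals $\{G_n(\theta)<u\}$. So $\varepsilon_n\to0$ says that $G_n(\theta)$ is asymptotically uniform given $F$.

Let $r_n>0$ be regularly varying with index $\gamma$, so that $r_m/r_n\to\lambda^\gamma$ when $n\to\infty$ and $m/n\to\lambda>0$. We say that the posterior *has index $\gamma$* if, for some such sequence and all $0<u<v<1$,
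$$r_n\{G_n^{-1}(v)-G_n^{-1}(u)\}\ \text{ is asymptotically bounded away from $0$ and $\infty$ in probability.}\tag{2.2}$$

For a probability measure $\mu$ on the line, let $c(\mu)$ be the average of its quantile function over $[\frac14,\frac34]$. This centre is translation equivariant and weakly continuous. Let $\mu^\circ$ be $\mu$ translated to have centre zero. With $c_n$ the centre of $G_n$, the *posterior shape* $\pi_n$ is the posterior law of $r_n(\theta-c_n)$. It is a random probability measure.

*2B. The theorem.* Let $T_n=G_n^{-1}(\frac12)$. We say that the *Bernstein–von Mises property* holds along a set of sample sizes if there are $\sigma_n(F)>0$ and functions $\psi_{n,F}$ with $F\psi_{n,F}=0$ such that, in probability along that set,
$$\sup_t\Bigl|G_n(t)-\Phi\Bigl(\frac{t-T_n}{\sigma_n(F)}\Bigr)\Bigr|\to0,\tag{2.3}$$
$$\frac{T_n-\theta}{\sigma_n(F)}-\frac1{\sqrt n}\sum_{i=1}^n\psi_{n,F}(X_i)\to0,\tag{2.4}$$
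$$F\psi_{n,F}^2\to1,\qquad F\bigl(\psi_{n,F}^2\,I\{|\psi_{n,F}|>\eta\sqrt n\}\bigr)\to0\quad\text{for each }\eta>0.\tag{2.5}$$

The half-sample bootstrap (see Wu, 1990) recomputes the posterior median from $\lfloor n/2\rfloor$ observations drawn without replacement. Let $\widehat G_n$ be the distribution function of the result, given the data.

Finally, *almost all $n$* means all $n$ in a set $\mathcal N$ of logarithmic density one, that is, with $\sum_{n\in\mathcal N,\,n\le M}1/n\sim\log M$. A bounded nonnegative sequence tends to zero along such a set exactly when its averages over $n\le M$, with weights $1/n$, tend to zero.

**Theorem 1.** *Let $\Pi$ be any prior and $\theta$ any measurable parameter whose posterior has index $\gamma\le\frac12$.*

*(a) If $\gamma<\frac12$, then $\liminf\varepsilon_n>0$.*

*(b) If $\gamma=\frac12$, then $\varepsilon_n\to0$ along almost all $n$ if and only if the Bernstein–von Mises property holds along almost all $n$. In that case also*
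$$\sup_t|\widehat G_n(t)-G_n(t)|\to0\tag{2.6}$$
*in probability along almost all $n$.*

*(c) If $\gamma=\frac12$ and $\pi_n$ converges in distribution, to a possibly random limit, then (b) holds with the full sequence in place of almost all $n$.*

One direction is immediate. Under (2.4) and (2.5), Lindeberg's theorem makes $(T_n-\theta)/\sigma_n(F)$ asymptotically standard normal given $F$. Then (2.3) makes $G_n(\theta)$ asymptotically uniform given $F$. The next three sections prove the rest.

## 3. Pooling many subsamples

*3A. Limiting shapes.* We collect four facts.

(i) The upper bound in (2.2) makes the $\pi_n$ tight as random probability measures.

(ii) Let $\kappa(\mu,h)$ be the largest mass that $\mu$ gives to a closed interval of length $h$. An interval of mass above $3/j$ contains two consecutive quantiles among those at levels $1/j,\ldots,(j-1)/j$. The lower bound in (2.2) therefore gives
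$$\omega(h):=\limsup_n\mathrm E\,\kappa(\pi_n,h)\to0\quad\text{as }h\to0.\tag{3.1}$$
In particular every limit in distribution of the $\pi_n$ is almost surely nonatomic.

(iii) Suppose $(D_n,\mu_n,\vartheta_n)\to(D,\mu,\vartheta)$ in distribution, and $\vartheta_n$ has conditional law $\mu_n$ given $(D_n,\mu_n)$. Then $\vartheta$ has conditional law $\mu$ given $(D,\mu)$. Indeed, the identity $\mathrm E\,g(D_n,\mu_n)h(\vartheta_n)=\mathrm E\,g(D_n,\mu_n)\int h\,d\mu_n$ passes to the limit for bounded continuous $g$ and $h$.

(iv) Let $\mu$ be nonatomic with distribution function $H$. By the Lebesgue–de la Vallée Poussin differentiation theorem, $H'$ exists in $(0,\infty]$ at $\mu$-almost every point, and $\mu\{H'=\infty\}$ is the mass of the singular part of $\mu$.

*3B. Slow rates and singular shapes are impossible.* We allow the sample size to be random, independent of $F$ and the observations. In that case $\Pr_F$ also conditions on the sample size.

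**Lemma 1.** *Let the posterior have index $\gamma\le\frac12$. Consider possibly random sample sizes $n$, tending to infinity in probability, for which $\mathrm E\,\varepsilon_n\to0$ and $\pi_n\to\mu$ in distribution. Then $\gamma=\frac12$, and $\mu$ is almost surely absolutely continuous.*

**Proof.** The pair $(\pi_n,r_n(\theta-c_n))$ converges to $(\mu,\vartheta)$, where $\vartheta$ has conditional law $\mu$. Let $H$ be the distribution function of $\mu$, and suppose that either conclusion fails.

By (iv), there is then a $p>0$ with the following property. For every $\eta>0$ and all large $k$, with probability above $p$,
$$\min\bigl\{H(\vartheta+\eta k^{-\gamma})-H(\vartheta),\ H(\vartheta)-H(\vartheta-\eta k^{-\gamma})\bigr\}>\frac{8}{p\sqrt k}.\tag{3.2}$$
For $\gamma<\frac12$ this uses $H'(\vartheta)>0$. For $\gamma=\frac12$ it uses $\Pr\{H'(\vartheta)=\infty\}>0$.

Choose $\eta$ with $\omega(3\eta)<p/4$, then fix such a $k$, and put $h=\eta k^{-\gamma}/r_n$. Let $\mathcal E_n$ be the event that $G_n(\theta+h)-G_n(\theta)$ and $G_n(\theta)-G_n(\theta-h)$ both exceed $8/(p\sqrt k)$. Eventually $\Pr(\mathcal E_n)>p$. Hence $\Pr_F(\mathcal E_n)\ge p/2$ with probability at least $p/2$.

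Calibration gives $\mathrm E_F\,G_n(\theta)\to\frac12$ in probability. So, with probability at least $p/2-o(1)$,
$$\mathrm E_F\,G_n(\theta+h)\ge\tfrac12+\frac3{\sqrt k},\qquad \mathrm E_F\,G_n(\theta-h)\le\tfrac12-\frac3{\sqrt k}.\tag{3.3}$$

Now split $kn$ observations into $k$ groups of size $n$. Let $\bar G$ be the average of the $k$ posterior distribution functions, and let $\widetilde T$ be the median of $\bar G$. Given $F$, each $\bar G(t)$ has variance at most $1/(4k)$. When (3.3) holds, Chebyshev's inequality gives $\Pr_F\{|\widetilde T-\theta|\le h\}\ge17/18$. Thus
$$\liminf\Pr\{|\widetilde T-\theta|\le h\}\ge p/4.$$

On the other hand, $\widetilde T$ is a function of the $kn$ observations, and $hr_{kn}\to\eta$. Conditioning on these observations bounds the same probability by $\omega(3\eta)+o(1)$. This is a contradiction. $\square$

Theorem 1(a) follows, since a subsequence with $\varepsilon_n\to0$ would have a further subsequence along which $\pi_n$ converges.

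## 4. Pooling two halves: the posterior is normal

Let $\gamma=\frac12$, and suppose that $\varepsilon_n\to0$ along almost all $n$. Take a random sample size $N$ with $\Pr\{N=j\}$ proportional to $1/j$ for $2\le j\le M$. Put $n=\lfloor N/2\rfloor$, and let $M\to\infty$.

The total variation distance between the laws of $N$ and $n$ tends to zero. Hence $\mathrm E\,\varepsilon_n\to0$, and along any subsequence $\pi_n$ and $\pi_N$ have the same limit law whenever either has one. For part (c), take $N=M$ instead. Both statements then hold by assumption.

*4A. The limit experiment.* Let $A$ be the first $n$ observations and $B$ the next $n$. Use the coordinate $r_n(t-c_N)$ on the parameter axis. In this coordinate let $\vartheta$ be the true value, and let $\mu_A,\mu_B,\mu$ be the posteriors from $A$, from $B$ and from all $N$ observations.

The quadruple $(\mu_A,\mu_B,\mu,\vartheta)$ is tight. Pass to any limit in distribution, keeping the same notation. By Lemma 1 the three limiting measures are absolutely continuous. The limit also has the following properties.

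1. Given $(\mu_A,\mu_B,\mu)$, the law of $\vartheta$ is $\mu$.
2. Given $\mu_A^\circ$, the law of $\vartheta-c(\mu_A)$ is $\mu_A^\circ$. The same holds for $B$.
3. The measures $\mu_A^\circ$, $\mu_B^\circ$ and the dilation of $\mu^\circ$ by $\sqrt2$ have a common law $\nu$.
4. The variables $\mu_A(-\infty,\vartheta]$ and $\mu_B(-\infty,\vartheta]$ are independent and uniform.

The first two come from 3A(iii). The third uses $r_N/r_n\to\sqrt2$. The fourth holds because, before the limit, the two variables are independent given $F$ and asymptotically uniform given $F$.

With $H$ the distribution function of $\mu$, define the normal score and its inverse by
$$z(t)=\Phi^{-1}(H(t)),\qquad Q(x)=H^{-1}(\Phi(x)).$$
Define $z_A,Q_A,z_B,Q_B$ in the same way. Put $Z=z(\vartheta)$, $Z_A=z_A(\vartheta)$ and $Z_B=z_B(\vartheta)$.

By property 1, $Z$ is standard normal and independent of the three measures, and $\vartheta=Q(Z)$. By property 4, $W=(Z_A+Z_B)/\sqrt2$ is standard normal. By properties 1–3 and absolute continuity, the slopes
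$$S=z'(\vartheta)/\sqrt2,\qquad S_A=z_A'(\vartheta),\qquad S_B=z_B'(\vartheta)$$
exist in $(0,\infty)$ almost surely and have the same law.

*4B. An inequality and its equality case.*

**Lemma 2.** *If $S$ and $S'$ take values in $(0,\infty)$ and have the same law, then $\mathrm E(S'/S)\ge1$, with equality only if $S'=S$ almost surely.*

**Proof.** Suppose $\mathrm E(S'/S)\le1$. Then $D=\log S'-\log S$ has an integrable positive part. Truncate both logarithms to $[-j,j]$, and call the difference $D_j$. We have $\mathrm E\,D_j=0$, and the positive and negative parts of $D_j$ increase to those of $D$. Hence $\mathrm E\,D=0$. It follows that $\mathrm E(e^D-1-D)\le0$, so $D=0$. $\square$

Consider the random nondecreasing function
$$f=(z_A\circ Q+z_B\circ Q)/\sqrt2.$$
It is independent of $Z$, and $f(Z)=W$. Both summands are finite almost everywhere, and therefore everywhere.

For a nondecreasing function that is square integrable against the normal density $\phi$, integration by parts gives
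$$\int xf(x)\phi(x)\,dx=\int\phi\,df\ge\int f'(x)\phi(x)\,dx.$$
Differentiating $z(Q(x))=x$ gives $Q'(Z)=1/(\sqrt2S)$. The chain rule and the Cauchy–Schwarz inequality now yield
$$\mathrm E\,\frac{S_A+S_B}{2S}=\mathrm E\,f'(Z)\le\mathrm E\,ZW\le1.\tag{4.1}$$
By Lemma 2 the left side is at least one. Equality therefore holds throughout, and
$$S_A=S_B=S,\qquad Z=(Z_A+Z_B)/\sqrt2\quad\text{almost surely.}\tag{4.2}$$

Thus $f(x)=x$. The nondecreasing functions $z_A\circ Q$ and $z_B\circ Q$ add up to $\sqrt2x$, so both are Lipschitz. By (4.2) each has derivative $1/\sqrt2$ almost everywhere. Hence there is a function $\Delta$ of the three measures with $z_A(Q(x))=(x+\Delta)/\sqrt2$. Outside a countable set of $x$ this means
$$Q(x)=Q_A\bigl((x+\Delta)/\sqrt2\bigr).\tag{4.3}$$

*4C. Magnification.* We have $\sqrt2Z_A=Z+\Delta$. Here $Z$ is independent of $(\mu_A^\circ,\Delta)$, while $Z_A$ is standard normal given $\mu_A^\circ$, by property 2. Consequently
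$$e^{-t^2}=e^{-t^2/2}\,\mathrm E\bigl(e^{it\Delta}\mid\mu_A^\circ\bigr).$$
So $\Delta$ is standard normal and independent of $\mu_A^\circ$.

Let $q$ be the $Q$-function of a measure drawn from $\nu$. By (4.3) and property 3, the operation
$$q(x)\ \longmapsto\ \sqrt2\,q\bigl((x+\Delta)/\sqrt2\bigr),$$
with $\Delta$ an independent standard normal, preserves $\nu$ after recentring. Repeating it $j$ times gives
$$2^{j/2}q\bigl(\xi_j+2^{-j/2}x\bigr),\qquad \xi_j\sim N(0,1-2^{-j})\ \text{independent of }q.$$

The law of $\xi_j$ converges in total variation to that of a standard normal $\xi$, so we may replace $\xi_j$ by $\xi$ in the limit. The monotone function $q$ is almost surely differentiable at $\xi$, and then
$$2^{j/2}\{q(\xi+2^{-j/2}x)-q(\xi)\}\to q'(\xi)\,x\quad\text{for every }x.$$
The right side is the $Q$-function of a normal law. Hence $\nu$ is carried by normal laws, which are nondegenerate by (3.1). By (4.2), $\mu_A$ and $\mu_B$ have the same standard deviation $1/S$, and $\mu$ has standard deviation $1/(\sqrt2S)$.

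*4D. Return to finite samples.* Put
$$s_n=\frac{G_n^{-1}(\frac34)-G_n^{-1}(\frac14)}{2\Phi^{-1}(\frac34)},\qquad Y_n=\frac{T_n-\theta}{s_n},\qquad d_n=\sup_t\Bigl|G_n(t)-\Phi\Bigl(\frac{t-T_n}{s_n}\Bigr)\Bigr|.$$
The event $s_n=0$ has vanishing probability and can be ignored. Subscripts $A$ and $B$ denote the same quantities computed from the two halves.

Quartiles and Kolmogorov distance are weakly continuous at nondegenerate normal laws. Since the limit in 4A was arbitrary,
$$d_N,\quad d_A,\quad \frac{s_A}{s_B}-1,\quad \frac{\sqrt2\,s_N}{s_A}-1,\quad Y_N-\frac{Y_A+Y_B}{\sqrt2}\ \longrightarrow\ 0\tag{4.4}$$
in probability as $M\to\infty$.

By the choice of the weights $1/j$, both (4.4) and $\varepsilon_N\to0$ then hold for nonrandom $N$ along a set of logarithmic density one. In case (c) they hold along all $N$.

## 5. Linearity and the half-sample bootstrap

Let $N$ run through the set just found.

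*5A. The variance.* Let $\sqrt2\,\sigma_N(F)$ be the median of $s_A$ under $\Pr_F$, with $\sigma_N(F)=1$ if that median is zero. Given $F$, the variables $s_A$ and $s_B$ are i.i.d. Hence the probability that $s_A$ exceeds $1+\eta$ times its median is at most $2\Pr\{s_A>(1+\eta)s_B\}$, and similarly in the other direction. So (4.4) gives $s_N/\sigma_N(F)\to1$ in probability, and (2.3) follows.

*5B. The influence function.* Let $\widetilde U_n$ be drawn uniformly from $[G_n(\theta-),G_n(\theta)]$. It is exactly uniform on $(0,1)$ under the joint law. Define
$$V_n=-\mathrm E\{\Phi^{-1}(\widetilde U_n)\mid F,X_1,\ldots,X_n\}.$$
This is symmetric in the observations, and $\mathrm E\,V_n^4\le3$.

By (4.4), $V-Y\to0$ in probability for the full sample and for each half. The fourth-moment bound then gives
$$\delta_N:=\mathrm E\{V_N-(V_A+V_B)/\sqrt2\}^2\to0.\tag{5.1}$$
By calibration $V_N$ is asymptotically standard normal given $F$. Using the moment bound again, $\mathrm E_FV_N\to0$ in mean square and $\mathrm E_FV_N^2\to1$ in mean.

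Given $F$, take the Hoeffding decomposition of $V_N$ into orthogonal terms indexed by subsets of $\{1,\ldots,N\}$. By symmetry, the norm of a term depends only on the size $l$ of its subset. The statistic $V_A+V_B$ has terms only for subsets contained in $A$ or in $B$. For $l\ge2$ these form a fraction
$$2\binom nl\Big/\binom Nl\le\tfrac12$$
of the subsets of size $l$. Therefore the terms of $V_N$ of order at least two have total mean square at most $2\delta_N$.

With $\psi_{N,F}(x)=\sqrt N\{\mathrm E_F(V_N\mid X_1=x)-\mathrm E_FV_N\}$ we obtain
$$\mathrm E\Bigl\{V_N-N^{-1/2}\sum_{i=1}^N\psi_{N,F}(X_i)\Bigr\}^2\to0.\tag{5.2}$$
This proves (2.4) and $F\psi_{N,F}^2\to1$. Given $F$, the sum in (5.2) has i.i.d. terms, variance tending to one and a standard normal limit. Feller's converse to Lindeberg's theorem, applied along almost surely convergent subsequences, gives the rest of (2.5).

*5C. The bootstrap histogram.* Write $\psi=\psi_{N,F}$. Conditioning on $F$ and the observations in $A$ in (5.1) and (5.2) gives $V_A/\sqrt2=N^{-1/2}\sum_{i\in A}\psi(X_i)+o_p(1)$. Hence
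$$\frac{T_A-T_N}{s_N}=\sqrt2\,Y_A-Y_N+o_p(1)=\frac1{\sqrt N}\Bigl\{2\sum_{i\in A}\psi(X_i)-\sum_{i=1}^N\psi(X_i)\Bigr\}+o_p(1).\tag{5.3}$$
By exchangeability this also holds when $A$ is a uniformly chosen subset of size $n$.

We use the finite-population central limit theorem (Hájek, 1960). Suppose that numbers $v_1,\ldots,v_N$ have mean $\bar v\to0$, mean square tending to one, and $\max|v_i|=o(\sqrt N)$. If $A$ is a uniformly chosen subset with $|A|/N\to\frac12$, then
$$N^{-1/2}\sum_{i\in A}(v_i-\bar v)\to_d N(0,\tfrac14).\tag{5.4}$$

By (2.5) the values $\psi(X_i)$ meet these conditions in probability. So (5.3) is asymptotically standard normal given the data. Together with $d_N\to0$ this gives (2.6), and the proof of Theorem 1 is complete. $\square$

## 6. Efron's and Hjort's resampling under Dirichlet priors

Half-sampling cannot be replaced by sampling with replacement for every prior. If $F$ is almost surely continuous, the posterior median is not even determined at samples with ties. For Dirichlet priors the replacement is possible.

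Let $F\sim\mathrm{Dir}(aF_0)$, with $a>0$ and $F_0$ nonatomic, and let $F_n$ be the empirical distribution. Let $X^*$ consist of $n$ independent draws either from $F_n$, as in Efron (1979), or from $(aF_0+nF_n)/(a+n)$, as in Hjort (1991). Hjort uses $n+a$ draws. We use $n$, so that the same statistic applies to both samples.

**Theorem 2.** *Under this prior, let $T_n$ be any symmetric estimator satisfying (2.3)–(2.5) along a set of sample sizes. Then, for either resampling scheme,*
$$\sup_t\bigl|\Pr\{T_n(X^*)\le t\mid\text{data}\}-G_n(t)\bigr|\to0$$
*in probability along that set.*

By Theorem 1 this applies, along almost all $n$, to the median of any calibrated posterior of index $\frac12$. It also applies to the plug-in estimator $\theta(F_n)$ whenever that lies within $o_p(\sigma_n(F))$ of the median.

**Proof.** We couple $X^*$ to a true sample from $F$ so that the two differ in boundedly many observations. Write $X$ for the data. Let $x_1,\ldots,x_K$ be its distinct values, with $x_1=X_1$, and let $m_1,\ldots,m_K$ be their multiplicities. Given $X$,
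$$F=\Gamma^{-1}\Bigl\{\sum_{j=1}^K\Gamma_j\delta_{x_j}+\Gamma_0F'\Bigr\},\qquad\Gamma=\sum_{j=0}^K\Gamma_j.\tag{6.1}$$
Here $\Gamma_j\sim\mathrm{Gamma}(m_j)$, $\Gamma_0\sim\mathrm{Gamma}(a)$ and $F'\sim\mathrm{Dir}(aF_0)$ are independent, and $\Gamma$ is independent of $(F,X)$.

*Step 1: a comparison sample.* Keep each observation with probability $\frac12$, and add a $\mathrm{Poisson}(\Gamma/2)$ number of fresh draws from $F$. Condition on the total being $n$, and call the result $X'$.

The numbers kept and added are independent of $(F,X)$, and both are $n/2+o_p(n)$. So $X'$, up to order, is an i.i.d. sample from $F$. By (2.3), $s_n/\sigma_n(F)\to1$. Applying (2.4) to both samples gives
$$\frac{T_n(X')-T_n(X)}{s_n}=\frac1{\sqrt n}\Bigl\{\sum_{\rm added}\psi_{n,F}-\sum_{\rm dropped}\psi_{n,F}\Bigr\}+o_p(1).\tag{6.2}$$

Put $Y=(T_n(X)-\theta)/s_n$. By Lindeberg's theorem and (5.4), the law of (6.2) given $(F,X)$ is asymptotically $N(-Y/2,\frac12+\frac14)$. By (2.3), $Y$ is asymptotically standard normal given $X$. Hence (6.2) is asymptotically standard normal given $X$.

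*Step 2: coupling the counts.* Let $m_j'$ and $m_j^*$ count $x_j$ in $X'$ and $X^*$. Let $m_0'$ and $m_0^*$ count the values not in $X$. Given $X$, each count vector consists of independent variables conditioned to have total $n$. Before that conditioning:

- $m_j^*$ is $\mathrm{Poisson}(m_j)$;
- $m_j'$ is a sum of $m_j$ independent copies of $\mathrm{Bernoulli}(\frac12)+\mathrm{Poisson}(E/2)$, with $E$ unit exponential;
- $m_0^*$ and $m_0'$ have laws not depending on $n$.

In both schemes the count of $x_j$ is thus a sum $\Sigma_{m_j}$ of i.i.d. integer variables with mean, variance and span equal to one, and with all moments finite. The local limit theorem (Petrov, 1975, Ch. VII) gives
$$\bigl|\sqrt m\Pr\{\Sigma_m=y\}-\phi(x)\bigr|\le\frac{C}{\sqrt m\,(1+|x|^3)},\qquad x=\frac{y-m}{\sqrt m}.\tag{6.3}$$
So the unconditioned laws of $m_j'$ and $m_j^*$ are within $Cm_j^{-1/2}$ in total variation.

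The variable $m_1-1$ is beta-binomial with parameters $(n-1;1,a)$. Hence $m_1/n$ is bounded away from zero in probability, and $\Pr\{m_1=l\}\le C/n$ for $l\le n/2$. By exchangeability, for fixed $L$ and large $n$,
$$\mathrm E\sum_{j:\,m_j>L}m_j^{-1/2}=n\,\mathrm E\bigl[m_1^{-3/2}I\{m_1>L\}\bigr]\le CL^{-1/2},\qquad \mathrm E\sum_{j:\,m_j\le L}m_j\le CL.\tag{6.4}$$

Let $J=\{j\ge2:m_j>L\}$ and $m=n-\sum_Jm_j$, so that $m\ge m_1$. By (6.3), in either scheme, conditioning on the total multiplies the probability of counts $(y_j)_{j\in J}$ by
$$(n/m)^{1/2}\exp\Bigl[-\frac1{2m}\Bigl\{\sum_{j\in J}(y_j-m_j)\Bigr\}^2\Bigr]+o_p(1),$$
uniformly in $y$. The two conditioned laws on $J$ are therefore within
$$C(n/m_1)^{1/2}\sum_{j\in J}m_j^{-1/2}+o_p(1)$$
in total variation.

Fix $\delta>0$. By (6.4) we can choose $L$ and couple the count vectors, given $X$, so that they agree on $J$ with probability at least $1-\delta$ for large $n$.

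The counts outside $J\cup\{1\}$ have total $O_p(1)$. This follows from (6.4), since conditioning multiplies their probabilities by at most $C(n/m_1)^{1/2}$. Both samples have size $n$, so on the coupling event $m_1^*-m_1'=O_p(1)$ as well.

Finally, take the $m_0^*$ new values of $X^*$ to be the locations of the $m_0^*$ heaviest atoms of $F'$. These are i.i.d. from $F_0$ and independent of $X$ and the counts. So $X^*$ has the required law given $X$.

*Step 3: bounded changes do not matter.* On the coupling event, $X^*$ arises from $X'$ by $O_p(1)$ insertions and deletions at atoms of $F$. By (6.1), $x_1$ has mass of exact order one in probability, and every other atom involved has mass of exact order $1/n$. For constants $0<b<R$ put
$$\mathcal A_n(F)=\{x:\ F\{x\}\ge b\ \text{ or }\ b/n\le F\{x\}\le R/n\}.$$
The atom masses have intensity $ap^{-1}(1-p)^{a-1}\,dp$, so this set has $O_p(1)$ elements.

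Regard samples as count vectors on the atoms of $F$. For suitable $b$ and $R$, with probability at least $1-2\delta$, we have $X^*=X'+e$. Here the integer vector $e$ is supported on $\mathcal A_n(F)$, with $\sum e_x=0$ and $\sum|e_x|\le R$. Given $F$, there are $O_p(1)$ such vectors.

For each of them, and each count vector $y$ with $y+e\ge0$,
$$\frac{\Pr_F\{X'=y\}}{\Pr_F\{X'=y+e\}}=\prod_x\frac{(y_x+e_x)!}{y_x!}\,(nF\{x\})^{-e_x}.$$
This ratio is bounded if the $y_x$ are bounded at the light atoms of $\mathcal A_n(F)$ and lie within a factor two of $nF\{x\}$ at the heavy ones. The sample $X'$ meets these conditions with probability as close to one as we wish.

Let $\mathcal B_F$ be the set of samples on which the remainder in (2.4) exceeds a given positive number. Then $\Pr_F\{X'\in\mathcal B_F\}\to0$ in probability. The bounded ratio and a union bound show that the probability that some $X'+e$ lies in $\mathcal B_F$ tends to zero. So (2.4) also holds for $X^*$ on our event.

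By (2.5), $|\psi_{n,F}(x)|=o_p(\sqrt n)$ uniformly over atoms of mass at least $b/n$. The linear terms for $X^*$ and $X'$ therefore differ by $o_p(1)$. Thus $\{T_n(X^*)-T_n(X')\}/s_n=o_p(1)$ outside an event of probability at most $2\delta$. Since $\delta$ is arbitrary, Step 1 and (2.3) finish the proof. $\square$

## 7. Further results and remarks

*7A. Faster rates.* The bound $\gamma\le\frac12$ in Theorem 1 cannot be raised. Location families whose density has a cusp give every $\gamma\in(\frac12,1)$, with a random non-normal limiting posterior (Ibragimov and Has'minskii, 1981, Ch. VI). They are calibrated because flat-prior location posteriors give exact confidence limits (Pitman, 1939). If the limiting shape does not vary with the sample, however, normality is forced throughout this range.

**Proposition.** *Let the posterior have index $\gamma\in(\frac12,1)$. Suppose that $\varepsilon_n\to0$ and that $\pi_n$ converges in probability to a law $\Lambda=\Lambda_F$ depending only on $F$. Then $\Lambda$ is almost surely normal.*

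**Proof.** For $m=\lfloor\lambda n\rfloor$ with $\lambda>1$, write
$$r_n(\theta-c_n)=r_n(c_m-c_n)+(r_n/r_m)\,r_m(\theta-c_m).$$
Take a joint limit and apply 3A(iii) at both sample sizes. Almost surely, the dilation of $\Lambda$ by $\lambda^{-\gamma}$ is then a convolution factor of $\Lambda$. This holds simultaneously for rational $\lambda$, and so for all $\lambda>1$. Thus $\Lambda$ is self-decomposable, and hence infinitely divisible (Sato, 1999, Section 15).

Let $\Omega_b=\{F:\Lambda_F(-b,b)>0.9\}$. By calibration, $\Pr_F\{|c_n-\theta|>b/r_n\}\le\frac14$ on $\Omega_b$, outside a set of vanishing prior probability. Let $\widetilde T$ be the median of the centres computed from $k$ disjoint groups of size $n$. For these $F$, Hoeffding's inequality gives
$$\Pr\nolimits_F\{|\widetilde T-\theta|>b/r_n\}\le e^{-k/8}.$$

For large $n$, the posterior probability of the same event is at least $1-\kappa(\pi_{kn},3bk^\gamma)$. Integrate both bounds over any measurable subset of $\Omega_b$. Its indicator may be replaced by its posterior probability, by martingale convergence. Since $\kappa$ is upper semicontinuous, we obtain
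$$1-\kappa(\Lambda,3bk^\gamma)\le e^{-k/8}$$
almost surely on $\Omega_b$, for every $k$.

The tails of $\Lambda$ are therefore $O(\exp(-\beta x^{1/\gamma}))$ for some $\beta>0$. An infinitely divisible law with nonzero Lévy measure has two-sided tail eventually above $\exp(-Cx\log x)$ for some $C$ (Sato, 1999, Theorem 26.1). Since $1/\gamma>1$, the law $\Lambda$ is normal. Now let $b\to\infty$. $\square$

This bound is also sharp. For uniform observations on $(0,\theta)$ and a smooth prior, the posterior is calibrated, has index one, and has an exponential limit.

*7B. One true distribution is not enough.* Let the observations be $N(\xi,1)$, give $\xi$ a normal prior, and take $\theta=\xi+\max(\xi,0)$. At $\xi=0$ the posterior limits have asymptotically correct coverage and root-$n$ length, yet the posterior of $\theta$ is not asymptotically normal.

A set of distributions with positive prior probability is enough, however. On such a set, the posteriors under $\Pi$ and under $\Pi$ conditioned on the set merge in total variation. Theorem 1 can therefore be applied to the conditioned prior.

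*7C. Other models.* In Theorem 1, $F$ is simply the law of one observation. The theorem thus covers identifiable parameters in regression with random covariates, in randomly censored data with Beta process priors, and in mixture and hierarchical models, whenever (2.2) holds. Part (a) shows, for example, that no fixed prior gives calibrated pointwise credible limits for a density or regression function when the interval lengths have exact order $n^{-\gamma}$ with $\gamma<\frac12$.

*7D. What remains open.* We have not determined whether the exceptional sample sizes in Theorem 1(b) can really occur. We have also not proved that (2.6) alone implies calibration.
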